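# Lifted Integration Meets Root Systems: A Dichotomy for Polynomial Pair Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficiency guarantee for weighted first-order model integration assumes that no weight function mixes the real attributes of two individuals. We ask how much of this assumption is necessary. We fix a symmetric polynomial $K$ that couples one real attribute across all pairs of individuals. The input is the domain size, in unary, together with polynomial weights for single individuals. We classify every such $K$ by the matrix of multiplicities of its zeros. Suppose this matrix is positive semidefinite, and either its diagonal is at most 2 or all its entries are 0 or 4. Then exact inference takes polynomial time for every fixed two-variable theory with threshold atoms and constant binary weights. For every other $K$, inference is #P-hard even without logical constraints. The tractable couplings include one that arises from the Petersen graph. For two disjoint populations with input densities, a polynomial coupling is tractable if it factorizes and #P-hard otherwise.

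## 1 INTRODUCTION

Lifted inference answers queries about a relational model without grounding it. For discrete models, weighted model counting takes polynomial time in the two-variable fragment [Van den Broeck et al., 2014] and is hard with three variables [Beame et al., 2015].

Feldstein and Belle [2021] added real attributes and defined weighted first-order model integration (WFOMI). Their Theorem 2 gives polynomial-time inference under the condition of their Lemma 3, which excludes weights such as $f(a(x),b(y))$. Their Remark 1 and Example 2 exhibit the integral that such a weight produces and note that it has no evident simplification. They prove no lower bound.

Random matrix theory shows that some of these integrals do simplify. For instance, the weight $(a(x)-a(y))^2$ leads to a determinant. The question is therefore which couplings can be allowed.

**Results** First, we prove a dichotomy between polynomial time and #P-hardness for all symmetric polynomial couplings of one attribute across all pairs. Second, we give an algorithm for the tractable couplings that the classical determinant and Pfaffian formulas miss. Third, we show that the integral in Example 2 of Feldstein and Belle is #P-hard for every polynomial that does not factorize. Throughout, the coupling is fixed and the polynomial weights of single individuals are part of the input. We make no hardness claim for fixed densities.

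Section 2 gives definitions and Section 3 an example. Section 4 states the dichotomy and the algorithms, and Section 5 the lower bounds. Sections 6 and 7 discuss related work and conclude. The proofs are in the appendix.

## 2 PRELIMINARIES

Domain sizes are written in unary, and input polynomials are dense with rational coefficients. Hardness is under polynomial-time Turing reductions.

### 2.1 WFOMI WITH A COUPLING

A *coupling* is a nonzero symmetric polynomial $K(x,y)$ with algebraic coefficients. We write $K_n=\prod_{i<j\le n}K(x_i,x_j)$.

Each individual has an attribute $a(x)\in[0,1]$. A *hybrid theory* is a two-variable sentence over unary predicates, binary predicates and threshold atoms $a(x)\bowtie c$ with $c$ rational. Unary literals have weights that are polynomials in $a(x)$. Binary literals have constant weights.

**Definition 1** (Coupled WFOMI). *For a hybrid theory $\triangle$, let $W_\triangle(x_1,\dots,x_n)$ be the total weight of its models when the attributes are $x_1,\dots,x_n$. Then*
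$$\mathrm{WFOMI}_K(\triangle,n)=\int_{[0,1]^n}W_\triangle\,K_n .$$
*The problem $\mathsf Z_K$ is the case without constraints: given $n$ and a polynomial $w$ positive on $[0,1]$, compute $\int_{[0,1]^n}K_n\prod_i w(x_i)$.*

A predicate of weight $f(a(x),a(y))$ that holds for all $x\ne y$ gives the coupling $K(x,y)=f(x,y)f(y,x)$.

### 2.2 LINEAR FUNCTIONALS

A linear functional $\ell$ on polynomials is given by its moments $\ell(x^j)$, up to the degree needed. For bounded $k$ and $n=\sum_s n_s$, consider
$$(\ell_1^{\otimes n_1}\otimes\cdots\otimes\ell_k^{\otimes n_k})(K_n).\tag{1}$$
We call the variables *particles* and the $k$ groups *sorts*.

**Lemma 1.** *For a fixed hybrid theory, $\mathrm{WFOMI}_K$ reduces to (1), and (1) reduces to $\mathsf Z_K$. The second reduction allows moments that are Laurent polynomials, of polynomial degree, in boundedly many parameters over a fixed number field.*

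### 2.3 THE ZERO MATRIX

Let $\Omega$ be the algebraic closure of $\overline{\mathbb Q}(x)$. We call $T=\Omega\setminus\overline{\mathbb Q}$ the set of *generic points*.

**Definition 2** (Zero matrix). *For $u,v\in T$, let $m(u,v)$ be the multiplicity of $v$ as a root of $K(u,\cdot)$.*

Equivalently, $m(u,v)$ is the exponent in $K$ of the irreducible polynomial that vanishes at $(u,v)$. So $m$ is symmetric. Its diagonal is a constant $\beta$, the exponent of $x-y$ in $K$, which is even by symmetry. Its rows have a common finite sum $D$. The group $\Gamma=\mathrm{Aut}(\Omega/\overline{\mathbb Q})$ preserves $m$ and is transitive on $T$.

The *components* of $K$ are those of the graph on $T$ with edges $m(u,v)>0$. We call $m$ positive semidefinite (PSD) if all its finite principal submatrices are. Two symmetric rational functions are *equivalent* if their ratio is $c\,g(x)g(y)$. This holds exactly when their zero matrices agree, with poles counted negatively.

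## 3 MOTIVATING EXAMPLE

Suppose $n$ clinics lie along a road, with $a(x)$ the position of clinic $x$. A density describes demand, and a hybrid theory describes which clinics refer patients to which. We want to favour clinics that are far apart. With $\delta=a(x)-a(y)$, each coupling in Table 1 does so.

Table 1: Four couplings that increase with distance.

| Coupling | $\beta$ | A component | PSD | Complexity |
|---|---|---|---|---|
| $1+\delta^2$ | 0 | infinite path, entries 1 | no | #P-hard |
| $\delta^2(1+\delta^2)$ | 2 | infinite path, entries 1 | yes | polynomial |
| $\delta^2(1+\delta^2)^2$ | 2 | infinite path, entries 2 | no | #P-hard |
| $\delta^4(1+\delta^2)$ | 4 | infinite path, entries 1 | yes | #P-hard |

The paths come from the zeros $\delta=\pm i$. These lie outside the range of integration, yet they help decide the complexity. The reason is that a polynomial density can imitate point masses anywhere in the complex plane.

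## 4 LIFTED WMI WITH A COUPLING

**Definition 3** (Admissible coupling). *A coupling is admissible if $m$ is PSD, and either $\beta\le2$ or every entry of $m$ is 0 or 4.*

**Theorem 1.** *If $K$ is admissible, then for every fixed hybrid theory, $\mathrm{WFOMI}_K$ can be computed exactly in time polynomial in $n$ and the size of the weights. If $K$ is not admissible, then $\mathsf Z_K$ is #P-hard.*

For $\beta=0$, admissibility means that $K=c\,g(x)g(y)$. So among couplings that do not vanish on the diagonal, the restriction of Feldstein and Belle cannot be relaxed beyond products.

For $\beta=2$, admissibility means that $m$ is the Gram matrix of vectors of squared length 2 with integer inner products. Such vectors generate root systems of types $A$, $D$ and $E$.

### 4.1 DETERMINANTS AND PFAFFIANS

The first lemma collects classical identities. The second shows that they cover all admissible couplings with $\beta=2$ and infinite components.

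**Lemma 2.** *$\mathsf Z_K$ takes polynomial time if $K$ is equivalent to one of*
$$(\phi(x)-\phi(y))(\psi(x)-\psi(y)),\qquad(\phi(x)-\phi(y))\frac{\psi(x)-\psi(y)}{\psi(x)+\psi(y)},\qquad\operatorname{Res}_t(Q_x,Q_y).\tag{2}$$
*Here $\phi,\psi\in\overline{\mathbb Q}(x)$, and $Q_x(t)$ is a monic quadratic over $\overline{\mathbb Q}(x)$.*

**Lemma 3.** *(a) If the components are finite, they are the fibres in $T$ of a rational function $\pi$. (b) If they are infinite, $\beta=2$ and $m$ is PSD, then $K$ is equivalent to one of the forms (2).*

### 4.2 ALGORITHM FOR FINITE COMPONENTS

The forms (2) do not exhaust the admissible couplings.

**Example 1** (Petersen coupling). Let $K=(x-y)^2H(x,y)$, where
$$H=\operatorname{Res}_t\big((1-x)t^2+t+1-y,\;\;xt^3+t^2+t+y\big).$$
Take a generic quintic $X^5+\lambda X+1$. To each pair of roots attach their product divided by the square of their sum. This number determines the pair and the quintic up to scaling, so the ten numbers are distinct.

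Let two disjoint pairs have numbers $x,y$, and let $t$ be the ratio of their sums. The vanishing of the first three power sums of the roots gives the two equations inside $H$. Since $H$ has degree 3 in $y$, each component is the Petersen graph.

Its adjacency matrix $A$ has least eigenvalue $-2$, so $m=2I+A$ is PSD. However, $2I+A$ is not a Gram matrix of vectors $\pm e_i\pm e_j$ [Cameron et al., 1976], so $K$ has none of the forms (2). As $H(0,0)=1$, rescaling the attribute makes $K$ nonnegative on $[0,1]^2$.

**Lemma 4.** *If $\beta=2$, $m$ is PSD and the components are finite, then $\mathsf Z_K$ takes polynomial time.*

We express the answer through $F_{\mathbf 1}(1)$, where $F_{\mathbf 1}(s)$ is a polynomial of degree at most $N=O(n)$. We embed it in a family of polynomials $F_\omega(s)$ and rational functions $G_{\omega,j}(z;s)$. The index $\omega$ ranges over fixed finite-dimensional spaces $W_h$. Algorithm 1 computes the family one power of $s$ at a time. Appendix A.4 defines these objects and the constants $h_0$ and $c$, which depend only on $K$.

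**Algorithm 1:** Finite components

```
1  for k = 0, ..., N do          // compute the coefficients of s^k
2      get F on W[h0] from the lower coefficients of G
3      get the principal parts of G at the input points in the same way
4      for h = h0+1, ..., h0+c do
5          interpolate G on W[h-c] from line 3 and from F on W[h-1]
6          read off F on W[h] from the expansions of G at z = 0
7  return F_1(1)
```

## 5 WHEN IS LIFTING IMPOSSIBLE?

All lower bounds begin by zooming in on the zeros of $K$.

**Lemma 5.** *Fix $v_1,\dots,v_k\in T$, with repetitions allowed. An oracle for $\mathsf Z_K$ evaluates (1) with $K_n$ replaced by*
$$\prod_{i<j}(x_i-x_j)^{m(v_{s(i)},\,v_{s(j)})},$$
*where $s(i)$ is the sort of particle $i$.*

When $\beta=0$, this gives two sorts that interact only with each other. That is the situation in Example 2 of Feldstein and Belle.

**Theorem 2.** *Fix a polynomial $f(a,b)$ with algebraic coefficients. Given $n,n'$ and polynomials $w,w'$ positive on $[0,1]$, computing*
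$$\int_{[0,1]^{n+n'}}\prod_{i\le n}w(a_i)\prod_{j\le n'}w'(b_j)\prod_{i,j}f(a_i,b_j)$$
*takes polynomial time if $f=g(a)h(b)$, and is #P-hard otherwise.*

The difficulty is that all individuals of a population share one density and one attribute. We work modulo a large prime $p$, where $b$, $b^p$ and $b^{p^2}$ behave as three independent attributes.

Two more lemmas cover the remaining couplings.

**Lemma 6.** *If $\beta\ge2$ and $m$ is not PSD, then $\mathsf Z_K$ is #P-hard.*

A negative direction of $m$ yields clusters of particles with exactly two dominant configurations. Modulo $p$, the sum over these configurations is Ryser's formula for the permanent.

**Lemma 7.** *If $\beta\ge6$, or if $\beta=4$ and $m$ has an entry in $\{1,2,3\}$, then $\mathsf Z_K$ is #P-hard.*

Here many background particles imprint an arbitrary matrix on a set of probe particles. The probes then sum the squares of its principal minors.

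## 6 RELATED WORK

Choi et al. [2010] lift pairwise Gaussian potentials. Zeng et al. [2019] prove hardness of weighted model integration when the ground formula is the input. Beame et al. [2015] and Kuang et al. [2025] prove hardness for particular fixed sentences, using three variables or two linear orders. Our lower bounds use an input density, but need no sentence and apply to each inadmissible coupling individually.

Lemma 2 is essentially known; see de Bruijn [1955], Borodin [1998], and Forrester and Kieburg [2016]. Sinclair [2010] gives hyperpfaffian formulas for further powers of $x-y$, which do not by themselves give efficient algorithms. Ohsaka and Matsuoka [2021] study sums of products of minors of arbitrary input matrices.

Several tools are borrowed. Cameron et al. [1976] linked least eigenvalue $-2$ to root systems. The symbols in Appendix A.4 follow the vertex operators of Frenkel and Kac [1980], and its finiteness argument follows Zhu [1996] and Gaberdiel and Neitzke [2003]. Matrix models indexed by Dynkin diagrams appear in Kostov [1992]. Appendix A.6 uses modulus amplification in the manner of Toda [1991]. Appendix A.8 uses Calogero–Moser matrices [Wilson, 1998] and the classical root count for Angelesco systems.

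## 7 CONCLUSION

We classified the symmetric polynomials that can couple one attribute across all pairs while keeping WFOMI polynomial in the domain size and the weights. Unless #P has polynomial-time algorithms, they are the products, the couplings equivalent to $(\pi(x)-\pi(y))^4$, and those whose zero matrix is a Gram matrix of roots. We leave open rational couplings, couplings of several attributes, and a classification for fixed densities.

## References

P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. In *PODS*, 2015.

A. Borodin. Biorthogonal ensembles. *Nu. Phys. B*, 536, 1998.

P. J. Cameron, J. M. Goethals, J. J. Seidel, and E. E. Shult. Line graphs, root systems, and elliptic geometry. *J. Algebra*, 43, 1976.

J. Choi, E. Amir, and D. J. Hill. Lifted inference for relational continuous models. In *UAI*, 2010.

N. G. de Bruijn. On some multiple integrals involving determinants. *J. Indian Math. Soc.*, 19, 1955.

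J. Feldstein and V. Belle. Lifted reasoning meets weighted model integration. In *UAI*, 2021.

P. J. Forrester and M. Kieburg. Relating the Bures measure to the Cauchy two-matrix model. *Comm. Math. Phys.*, 342, 2016.

I. Frenkel and V. Kac. Basic representations of affine Lie algebras and dual resonance models. *Invent. Math.*, 62, 1980.

M. Gaberdiel and A. Neitzke. Rationality, quasirationality and finite W-algebras. *Comm. Math. Phys.*, 238, 2003.

L. Gurvits. On the complexity of mixed discriminants and related problems. In *MFCS*, 2005.

M. Ishikawa and M. Wakayama. Minor summation formula of Pfaffians. *Linear Multilinear Algebra*, 39, 1995.

I. Kostov. Gauge invariant matrix model for the Â-D̂-Ê closed strings. *Phys. Lett. B*, 297, 1992.

Q. Kuang, V. Kůla, O. Kuželka, Y. Wang, and Y. Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515, 2025.

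O. Loos and E. Neher. Locally finite root systems. *Mem. Amer. Math. Soc.*, 171, 2004.

N. Ohsaka and T. Matsuoka. Computational complexity of normalizing constants for the product of determinantal point processes. arXiv:2111.14148, 2021.

C. D. Sinclair. Ensemble averages when β is a square integer. arXiv:1008.4362, 2010.

S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.*, 20, 1991.

L. G. Valiant. The complexity of computing the permanent. *Theoret. Comput. Sci.*, 8, 1979.

G. Van den Broeck, W. Meert, and A. Darwiche. Skolemization for weighted first-order model counting. In *KR*, 2014.

G. Wilson. Collisions of Calogero–Moser particles and an adelic Grassmannian. *Invent. Math.*, 133, 1998.

Z. Zeng, F. Yan, P. Morettin, A. Vergari, and G. Van den Broeck. Hybrid probabilistic inference with logical constraints: tractability and message passing. arXiv:1909.09362, 2019.

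Y. Zhu. Modular invariance of characters of vertex operator algebras. *J. Amer. Math. Soc.*, 9, 1996.

## A PROOFS

We write $[x^k]$ for coefficient extraction and $\Delta$ for the Vandermonde product.

### A.1 PROOF OF LEMMA 1

Treat threshold atoms as unary predicates. Weight-preserving Skolemization [Van den Broeck et al., 2014] turns the theory into $\forall x\forall y\,\varphi$ with $\varphi$ quantifier-free.

Fix the one-variable type of each individual. The sum over binary atoms is then a product of constants, one per pair, and depends only on how many individuals have each type. Each type defines a functional, namely integration against its weight over the set that its threshold literals allow. So the WFOMI is an explicit combination of polynomially many values (1).

Given rational moments $\ell$, solve the Hilbert system for a polynomial $w_0$ with these moments on $[0,1]$. For small $t$, the polynomial $1+tw_0$ is positive. Its $\mathsf Z_K$-value is a polynomial in $t$ whose coefficient of $t^n$ is $\ell^{\otimes n}(K_n)$, and interpolation finds it.

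Parameters are handled by further interpolation, with a generator of the number field treated as one more parameter. Finally, up to a multinomial factor, (1) is a coefficient of $(\sum_s t_s\ell_s)^{\otimes n}(K_n)$. ∎

### A.2 PROOF OF LEMMA 2

Take any $N=n\deg K+1$ distinct integers $x_i$. Solving a Vandermonde system replaces the density by point masses $w_i$ at the $x_i$ with the same relevant moments. When $\beta>0$, the value of $\mathsf Z_K$ is therefore $n!$ times
$$\sum_{|S|=n}\ \prod_{i\in S}w_i\prod_{i<j\in S}K(x_i,x_j).\tag{3}$$
We choose the points greedily to avoid poles, and absorb any factors $g(x)$ into the $w_i$.

For the first form, Cauchy–Binet gives $\det\big(\sum_i w_i\phi(x_i)^j\psi(x_i)^k\big)_{0\le j,k<n}$.

For the others we use $\sum_S\det(U_S)\operatorname{Pf}(A_S)=\operatorname{Pf}(UAU^\top)$. Here $A$ is skew-symmetric, $U$ has an even number of rows, and $S$ ranges over column sets of that size [Ishikawa and Wakayama, 1995].

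For the second form, take $U_{ji}=w_i\phi(x_i)^j$ and use Schur's identity
$$\prod_{i<j}\frac{\psi_j-\psi_i}{\psi_j+\psi_i}=\operatorname{Pf}\Big(\frac{\psi_j-\psi_i}{\psi_j+\psi_i}\Big).$$
If $n$ is odd, add a point with $\psi=0$ and force it into $S$ by a new $1\times1$ block of $U$.

For the third form, $\prod_{i<j}\operatorname{Res}(Q_{x_i},Q_{x_j})$ is the determinant of the map $P\mapsto(P\bmod Q_{x_i})_i$ on polynomials of degree below $2n$. This follows by factoring the Vandermonde determinant of the $2n$ roots. Give each point two columns of $U$, and a $2\times2$ block of $A$ with Pfaffian $w_i$. ∎

### A.3 PROOF OF LEMMA 3

(a) Let $V$ be the component of $x$. The coefficients of $\prod_{v\in V}(t-v)$ are fixed by the stabilizer of $x$, so they lie in $\overline{\mathbb Q}(x)$. By Lüroth's theorem they generate a field $\overline{\mathbb Q}(\pi)$. For $\gamma\in\Gamma$, the conditions $\gamma x\in V$, $\gamma V=V$ and $\pi(\gamma x)=\pi(x)$ are equivalent.

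(b) Write $m(u,v)=\langle\alpha_u,\alpha_v\rangle$. At most $D$ points share a vector. So each component generates an infinite, irreducible, simply laced, locally finite root system. Every such system is $\{e_i-e_j\}$ or $\{\pm e_i\pm e_j\}$ for an orthonormal family $(e_i)$ [Loos and Neher, 2004].

Let $\mathcal E$ be the set of all $\pm e_i$, over all components. Viewed as functionals, its elements are exactly the limits of $\langle r_k,\cdot\rangle$ along infinite sequences of roots with pairwise inner product 1. Hence $\Gamma$ acts on $\mathcal E$. Each $\alpha_v$ equals $p_v+q_v$ for a unique pair $\{p_v,q_v\}\subset\mathcal E$.

*Orbits are curves.* Each $e\in\mathcal E$ lies in the pairs of only finitely many points. Indeed, suppose $\alpha_v=e+e'$. Any other point containing $e$ is adjacent to $v$ or has the vector $e-e'$.

So $e$ is encoded by the rational function $\prod_v(t-v)^{\langle e,\alpha_v\rangle}$. Its coefficients generate the function field of a curve. The orbit $\Gamma e$ is equivariantly identified with the nonconstant $\Omega$-points of that curve.

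*The curves of $p_x$ and $q_x$ are rational.* If the stabilizer of $x$ fixes both, this is Lüroth's theorem. Otherwise they are conjugate points of one curve $C$. The class of the divisor $(p_x)+(q_x)$ is constant, since every map from a line to the Jacobian is constant.

If $C$ had positive genus, either point of such a divisor would determine the other. The pairs $\{p_v,q_v\}$ would then be equal or disjoint, and the components would be finite. So $C$ is rational. In both cases we may identify each of the orbits $O=\Gamma p_x$ and $O'=\Gamma q_x$ with $T$.

*The three forms.* The number $d(e)=\sum_v\langle e,\alpha_v\rangle$ is constant on orbits and odd in $e$. We have $d(p_x)+d(q_x)=D>0$, so assume $d(p_x)>0$. Then $O\ne-O$ and $O'\ne-O$. The entry $m(u,v)$ counts equal elements of the two pairs, minus opposite elements.

- If $O'=O$, let $Q_x$ have the coordinates of $p_x,q_x$ as roots. Then $m$ is the zero matrix of the third form.
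- If $O'\ne O$, the coordinates are rational functions $\phi(x),\psi(x)$. If also $O'\ne-O'$, then $m$ is the zero matrix of the first form.
- If $O'=-O'$, negation is a nontrivial equivariant involution of $T$, hence a Möbius involution. In a suitable coordinate it is $\psi\mapsto-\psi$, which gives the second form. ∎

### A.4 PROOF OF LEMMA 4

Remove the one-variable factors of $K$. By Lemma 3(a), $K(x,y)=0$ then implies $\pi(x)=\pi(y)$, also at infinity. Regard a component $V$ as the set of branches $v(z)$ of $\pi^{-1}$. They generate a Galois extension $L$ of $\overline{\mathbb Q}(z)$.

**Step 1: brackets.** For $r\in\mathbb Z^V$ put $|r|=\sum_v r_v$, and identify $v$ with its unit vector. Introduce commuting symbols $E_r(z)$, each with a local choice of branches, and define
$$\kappa_{rr'}(z,z')=\prod_{u,v}K(u(z),v(z'))^{r_ur'_v},\qquad\Big\langle\prod_iE_{r_i}(z_i)\Big\rangle=\prod_{i<j}\kappa_{r_ir_j}(z_i,z_j)$$
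if $\sum_i|r_i|=0$. Otherwise the bracket is 0.

Colons around symbols mean that the factors $\kappa$ between them are omitted. Put $J_v(z)=\partial_{z'}\,{:}E_v(z')E_{-v}(z){:}$ at $z'=z$. We identify expressions that have the same brackets with all further symbols.

A *current* is an $L$-linear combination of $1$, the $J_v$, and the $E_r$ with $r^\top mr=2$. Currents have four properties. In them, $B\ni\infty$ is a fixed finite set containing $\pi(\infty)$, the branch points, and the zeros and poles of the fixed coefficient functions that occur. All symbols sit outside $B$. After translating $\pi$, we have $0\notin B$.

**(C1)** *The currents have a finite basis $a_0=1,a_1,\dots,a_g$ whose brackets are rational in $z$.*

Suppose $m\rho=0$. Then $|\rho|=0$, because the row sums are $D$. Also $f_\rho=\prod_vK(v,y)^{\rho_v}$ has no zeros or poles in $y$, so it lies in $L$. Hence $E_{r+\rho}=f_\rho^{-|r|}E_r$.

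As $m$ is PSD, only finitely many $r$ modulo $\ker m$ satisfy $r^\top mr=2$. So the dimension is finite. The Galois group acts semilinearly by permuting branches, and Galois descent gives an invariant basis.

**(C2)** *A bracket $\langle a_j(z)\cdots\rangle$ has poles only at the other symbols and in $B$. The poles in $B$ have order at most a constant $c_0$.*

As $z$ approaches $B$, a factor $K(v(z),y)$ tends to a finite nonzero limit, unless $v(z)\to\infty$. In that case it grows like $v(z)^D$. For $E_r(z)$, the exponents of these factors, summed over $y$, equal $-r_v|r|$, whatever the other symbols are. The symbol $J_v$ contributes only logarithmic derivatives. Derivatives and residues in the other variables preserve the bound.

**(C3)** *For currents $a,a'$ there are a scalar function $b_2$ and a current $b_1$ with*
$$a(z')a'(z)=\frac{b_2(z)}{(z'-z)^2}+\frac{b_1(z)}{z'-z}+(a\circ a')(z)+O(z'-z).$$
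This formula defines $a\circ a'$.

To prove it, note that $E_r(z')E_{r'}(z)=\kappa_{rr'}(z',z)\,{:}E_r(z')E_{r'}(z){:}$. The factor $\kappa_{rr'}$ has order $r^\top mr'$ along $z'=z$, and this order is at least $-2$ because $m$ is PSD.

- If the order is $-1$, the residue is a multiple of the current $E_{r+r'}$.
- If the order is $-2$, then $r+r'\in\ker m$. The colon term is then $1+(z'-z)\sum_vr_vJ_v+\cdots$.

Apart from regular colon terms, $J_v(z')E_r(z)$ equals $(\partial_{z'}\log\kappa_{vr})E_r$, and $J_u(z')J_v(z)$ equals $\partial_{z'}\partial_z\log\kappa_{uv}$. Both have the required form.

**(C4)** *We have $E_r\circ E_r=0$ when $r^\top mr=2$. Also $J_v\circ J_v=f\cdot(E_v\circ E_{-v})-\partial J_v+(\text{a current})$ for some $f\in L$.*

The first holds because $\kappa_{rr}$ has order 2. The second holds because $\kappa_{v,-v}$ has order $-2$, and the second Taylor coefficient of ${:}E_v(z')E_{-v}(z){:}$ is $({:}J_v^2{:}+\partial J_v)/2$.

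**Step 2: states.** A *state* at a point $t$ is a linear combination of expressions obtained from the empty product $\mathbf 1$ by the operations
$$a_{[n]}\omega=\operatorname{Res}_{z=t}\,(z-t)^{-n}a(z)\,\omega .$$
Thus $a(z)\omega=\sum_n(z-t)^{n-1}a_{[n]}\omega$, and $a_{[n]}\mathbf 1=0$ for $n\le0$. Exchanging two contours and using (C3) gives
$$[\operatorname{Res}f_1a,\ \operatorname{Res}f_2a']=\operatorname{Res}\,f_2\,(f_1b_1+f_1'b_2).\tag{4}$$

At $t=0$, a *monomial* is $a_{j_1[n_1]}\cdots a_{j_l[n_l]}\mathbf 1$ with all $j_i,n_i\ge1$. Its length is $l$ and its weight is $\sum n_i$. Let $W_h$ be the span of the monomials of weight at most $h$. By (4) and induction on length, $a_{[n]}W_h\subseteq W_{h+n}$ for all integers $n$.

Put $c=c_0|B|+2$. We claim that for some $h_0$,
$$W_h=W_{h-1}+\sum_{j}\sum_{n\ge c}a_{j[n]}W_{h-n}\qquad\text{for all }h>h_0.\tag{5}$$

Consider each monomial modulo the right side of (5) for its weight, and modulo shorter monomials of that weight. By (4) its factors commute, and it vanishes if some $n_i\ge c$. So these classes are spanned by the commutative monomials in finitely many variables $\bar a_{j,n}$, where $j\ge1$ and $1\le n<c$.

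For a current $a=\sum_jf_ja_j$, put $\bar a(z)=\sum_{j\ge1}\sum_{n<c}f_j(0)\,\bar a_{j,n}z^{n-1}$. Cauchy's formula gives
$$(a\circ a')(z)\mathbf 1=\sum_{n,n'\ge1}z^{n+n'-2}a_{[n]}a'_{[n']}\mathbf 1 .$$
By (C4), the coefficients of $\bar E_r(z)^2$ and of $\bar J_v(z)^2-f(0)\bar E_v(z)\bar E_{-v}(z)$ are therefore relations. Applying further operations on the left shows that the ideal they generate consists of relations.

At a common zero of this ideal, every $\bar E_r$ vanishes, hence every $\bar J_v$, hence every variable. By the Nullstellensatz, the ideal contains all monomials of large weight. Induction on length now proves (5).

**Step 3: the input.** In (3), choose the points so that the $t_i=\pi(x_i)$ are distinct and avoid $B\cup\{0\}$. Drop points of weight zero. If fewer than $n$ remain, the answer is 0.

Fix an $n$-set $S_0$. Put $\sigma_i=-1$ on $S_0$ and $\sigma_i=1$ elsewhere. Let $I$ be the symmetric difference of $S$ and $S_0$, so that $|S|=n$ means $\sum_{i\in I}\sigma_i=0$. The term of $S$ divided by the term of $S_0$ is
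$$\prod_{i\in I}w_i'\prod_{i<j\in I}K(x_i,x_j)^{\sigma_i\sigma_j},\qquad w_i'=\Big(w_i\prod_{j\in S_0\setminus\{i\}}K(x_i,x_j)\Big)^{\sigma_i}.$$

At $t_i$, take the branch with $v(t_i)=x_i$. Since $\beta=2$, the symbol $E_{\sigma_iv}$ is a current. Put $X_i=w_i'(E_{\sigma_iv})_{[1]}$. By (C4), $X_i^2\mathbf 1=0$, so the state $g_i=e^{sX_i}\mathbf 1$ equals $1+sw_i'E_{\sigma_iv}(t_i)$.

For a state $\omega$ at 0, define
$$F_\omega(s)=\Big\langle\omega\prod_ig_i\Big\rangle,\qquad G_{\omega,j}(z;s)=\Big\langle a_j(z)\,\omega\prod_ig_i\Big\rangle .$$
Note that $G_{\omega,0}=F_\omega$. The sum (3) is $F_{\mathbf 1}(1)$ times the term of $S_0$.

**Step 4: the lines of Algorithm 1.**

*Line 2.* We have $\partial_sg_i=X_ig_i$. So $\partial_sF_\omega$ is a known linear combination of Laurent coefficients of the $G_{\omega,j}$ at the $t_i$. The initial values $F_\omega(0)=\langle\omega\rangle$ are constants.

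*Line 3.* Let $Y=a_{j[n]}$ at $t_i$, with $n\le0$. By (C3), only $n=0,-1$ matter. Then
$$0=e^{sX_i}Y\mathbf 1=Yg_i+\sum_{l\ge1}\frac{s^l}{l!}\,(\operatorname{ad}X_i)^l(Y)\,g_i .$$
By (4), $(\operatorname{ad}X_i)^l(Y)=\operatorname{Res}\sum_jf_ja_j$, where the Laurent series $f_j$ have poles of order at most $l+1$. So the principal part of $[s^k]G_{\omega,j}$ at $t_i$ is determined by the lower powers of $s$.

*Line 5.* For $\omega\in W_{h-c}$ and $n<c$, the coefficient of $z^{n-1}$ in $G_{\omega,j}$ at 0 is $F_{a_{j[n]}\omega}$. It is known, because $a_{j[n]}\omega\in W_{h-1}$.

Two candidates with these coefficients and the same principal parts at the $t_i$ differ by a function with a zero of order $c-1$. By (C2), that function has at most $c_0|B|<c-1$ poles, so it is zero. Thus $[s^k]G_{\omega,j}$ is the unique solution of a linear system.

*Line 6.* This is (5).

The spaces $W_h$ for $h\le h_0+c$, and the relations used in them, are finite data over a number field that depends only on $K$. Each line applies linear maps that can be precomputed in polynomial time from Taylor expansions of fixed algebraic functions. Polynomially many such maps are composed, so bit lengths stay polynomial. ∎

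### A.5 PROOF OF LEMMA 5

Regard the $v_s$ as algebraic functions of $z$. Near all but finitely many algebraic points $z_0$, they are holomorphic and
$$K(u(z),v(z'))=(z-z')^{m(u,v)}k_{uv}(z,z'),\qquad k_{uv}(z_0,z_0)\ne0 .$$
Let $e$ be the total degree of the product in the lemma. Give sort $s$ the functional $P\mapsto\ell_s\big(P(v_s(z_0+\eta x))\big)$, truncated after $\eta^e$. The coefficient of $\eta^e$ in (1) is the desired value times a known nonzero constant. Lemma 1 computes it. ∎

### A.6 PROOF OF THEOREM 2

If $f=g(a)h(b)$, the integral is $(\int wg^{n'})^n(\int w'h^n)^{n'}$.

Otherwise some irreducible factor, of multiplicity $\mu\ge1$, involves both variables. As in Lemma 1, we may use arbitrary functionals. As in Lemma 5, zooming in on a general point of that factor replaces $f$ by $(a-b)^\mu$. Reversing the order of the moments in $b$ gives $(1-ab)^\mu$, up to sign. We reduce #SAT to this last problem.

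**The source problem.** A formula translates into quadratic equations that have the same number of solutions over every field. Duplicate the variables and equate the copies. This gives equations $B_r(\xi,\xi')=0$ that are affine in each argument. Pad them to $N$ equations in $\xi,\xi'\in\mathbb F_q^N$, where $q>\max(N,\mu)$ is a prime of polynomial size.

Put $\Theta=\sum_r\xi''_rB_r(\xi,\xi')$. If the system has $\sigma$ solutions, then $\Theta$ has $q^N\sigma+q^{N-1}(q^{2N}-\sigma)$ zeros. So it suffices to count those zeros. Write $\Theta=\sum_{i,j,k}\Theta_{ijk}\xi_i\xi'_j\xi''_k$, with integer coefficients and $\xi_0=\xi_0'=1$.

**Nearly uniform vectors.** For $\mathbf a\in\{0,\dots,N\}^n$, let $\xi_k(\mathbf a)=[b^k]\prod_i(1-a_ib)^\mu$. The truncated logarithm identifies the series $1+\xi_1b+\dots+\xi_Nb^N$, under multiplication modulo $b^{N+1}$, with $\mathbb F_q^N$.

For uniform $\mathbf a$ we thus get a random walk with steps $-\mu(a^k/k)_{k\le N}$. These steps are 0 and a basis. Every nontrivial character therefore has mean of modulus at most $1-1/(q^2(N+1))$ on a step.

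For a polynomial $n$, the vector $\xi(\mathbf a)\bmod q$ is within total variation $q^{-3N}/10$ of uniform. By rounding, it suffices to count the triples $(\mathbf a,\mathbf a',\mathbf a'')$ for which $q$ divides the integer $\Theta(\xi(\mathbf a),\xi(\mathbf a'),\xi(\mathbf a''))$.

**Power sums.** Choose $e$ with $q^e>(N+1)^{3n}$. Modulo $q^e$, the number $(1-t^{(q-1)e})^e$ is 1 if $q\mid t$ and 0 otherwise. So it suffices to compute the integers $S_M=\sum_{\mathbf a,\mathbf a',\mathbf a''}\Theta^M$ for $M\le qe^2$.

Put
$$G(\mathbf b)=\Big(\sum_{a=0}^N\prod_{j=1}^M(1-ab_j)^\mu\Big)^n .$$
Then $S_M=\tau^{\otimes M}\big(G(\mathbf b)G(\mathbf b')G(\mathbf b'')\big)$, where $\tau(b^ib'^jb''^k)=\Theta_{ijk}$, taken as 0 outside the index range.

For a prime $p>\max(\mu n,N)$, define $\nu(b^{i+jp+kp^2})=\Theta_{ijk}$ for $0\le i,j,k<p$. Since $G$ has degree below $p$ in each variable,
$$S_M=\nu^{\otimes M}\big(G(\mathbf b)G(\mathbf b^p)G(\mathbf b^{p^2})\big)\equiv\nu^{\otimes M}\big(G^{1+p+p^2}\big)\pmod p .$$
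The right side is an instance of our problem, with populations of sizes $n(1+p+p^2)$ and $M$. Chinese remaindering over polynomially many primes recovers $S_M$. ∎

### A.7 PROOF OF LEMMA 6

**A direction with two minimizers.** Take a finite set on which $m$ is not PSD, and a maximal positive definite subset $U$ of it. The Schur complement $\Sigma$ of $U$ has nonpositive diagonal and is not PSD. So either some $\Sigma_{vv}<0$, or the diagonal vanishes and some $\Sigma_{vv'}\ne0$.

Keep $U$ and these one or two further points. Restrict the further coordinates to $[-1,1]$. Then $c^\top mc$ has exactly two minimizers. They are opposite and rational, and the minimum is negative.

After scaling, we get an integer vector $\gamma$ such that $\pm\gamma$ are the only minimizers on the box $|c_v|\le|\gamma_v|$. Since $m$ has nonnegative entries, $\gamma$ has entries of both signs. Replacing $\gamma$ by $-\gamma$ if needed, choose $v^*$ with $b=(m\gamma)_{v^*}>0$.

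**Clusters.** Let $A$ be an $N\times N$ zero-one matrix, $p>\beta N$ a prime, and $P=p(p-1)$. Put $\lambda_v=P|\gamma_v|/2$. Use Lemma 5 with one sort for each $v$.

For each $s\in\{1,\dots,N\}$, give sort $v$ point masses $\epsilon^{\beta/2-(m\lambda)_v}$ at $2\lambda_v$ points $s+\epsilon t$. The integers $t$ are distinct across all sorts. As $\beta>0$, each point holds at most one particle. Summing over the numbers of particles, with their factorials divided out, sums over all subsets of points.

A cluster with occupation vector $c$ contributes $\epsilon$ to the power
$$\tfrac12(c-\lambda)^\top m(c-\lambda)-\tfrac12\lambda^\top m\lambda .$$
This is least exactly at $c^\pm=P\max(\pm\gamma,0)$. In these two configurations every sort is full or empty, so the leading coefficients are explicit nonzero products. Rescale one mass used only by $c^+$ and one used only by $c^-$, making these coefficients $-1$ and $1$.

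**Reading the clusters.** Add $N$ particles of a further sort at $v^*$, with an integer functional $\ell$. Let $S$ be the set of clusters in configuration $c^+$. The coefficient of the least possible power of $\epsilon$ is
$$\sum_S(-1)^{|S|}I_S\;\ell^{\otimes N}\Big(\Delta(\mathbf x)^\beta\prod_i\Pi(x_i)\prod_{s\in S}(x_i-s)^{bP}\Big).$$
Here $\Pi(x)=\prod_s(x-s)^{(mc^-)_{v^*}}$. The factor $I_S$ is a product of powers of $(s-s')^P$, so $I_S\equiv1\pmod p$.

Over $\mathbb F_p$, the map $F\mapsto\Pi(x)F(x,x^p)$ is injective on polynomials of degree below $p$ in the first variable. So we can choose $\ell$ with
$$\ell\big(\Pi(x)F(x,x^p)\big)\equiv\sum_{r,t=1}^NA_{rt}F(r,t).$$
Now $(x-s)^{bP}\equiv(x^p-s)^{b(p-1)}$. At $x^p=t$, this is 0 if $t=s$ and 1 otherwise. The coefficient is therefore congruent to
$$N!\,\Delta(1,\dots,N)^\beta\sum_S(-1)^{|S|}\prod_r\sum_{t\notin S}A_{rt}=N!\,\Delta(1,\dots,N)^\beta\operatorname{per}A,$$
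by Ryser's formula. The prefactor is a unit modulo $p$. Chinese remaindering gives the permanent, which is #P-hard [Valiant, 1979]. ∎

### A.8 PROOF OF LEMMA 7

Write $B_I$ for a principal submatrix. Computing $\sum_I(\det B_I)^2$ for an integer matrix $B$ is #P-hard [Gurvits, 2005; see also Ohsaka and Matsuoka, 2021]. By interpolating along $B+tI$, we may assume that $B$ is invertible. Let $B$ have order $N/2$.

We use Lemma 5 with a *background* sort and a *probe* sort. Let $\mu$ be the exponent between them.

- Case A: $\beta\ge6$. Take $\mu=\beta$ and $e=2$.
- Case B: $\beta=4$. Take $\mu\in\{1,2,3\}$ and $e=1$.

**Sites.** The probe sites are $y_{2i-1}=i$ and $y_{2i}=i+\epsilon$, and $\bar a$ denotes the partner of $a$. Put $Q=\prod_a(t-y_a)$. The background sites are the roots $x_1,\dots,x_M$ of $P=1+\theta Q^4R$, where $R$ is chosen below. For all but at most $M$ values of $\theta$, these are $M$ distinct points.

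At each site $z_i$ we put a functional in the displacement $\xi_i$. It has order 1 at background sites and order $e$ at probes. Since $2e<\beta$, two particles at one site contribute zero. With $M$ background and $N$ probe particles, each site thus holds exactly one.

Now
$$z_i+\xi_i-z_j-\xi_j=(z_i-z_j)\Big(1+\frac{\xi_i}{z_i-z_j}\Big)\Big(1+\frac{\xi_j}{z_j-z_i}\Big)\chi_{ij},$$
where
$$\chi_{ij}=1+\frac{\xi_i\xi_j}{(z_i+\xi_i-z_j)(z_i-z_j-\xi_j)} .$$
Absorb the one-site factors into the functionals. The constants multiply to known discriminants and resultants.

Put $\gamma=\sqrt\beta$ and $c_k=P''(x_k)/(2P'(x_k))-1$. The oracle then yields
$$\Xi=\prod_k\big([\xi_k^1]+\gamma c_k[\xi_k^0]\big)\prod_a[\xi_a^e]\ \prod_{i<j}\chi_{ij}^{g_{ij}},$$
where $g_{ij}$ is $\beta$ within a sort and $\mu$ across sorts. The background moments are sums of rational functions over the roots of $P$, so they can be computed from its companion matrix.

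**Reduction to determinants.** Define $\Xi(\mathbf q)$ in the same way, with $c_k$ in place of $\gamma c_k$ and with exponents $q_iq_j$, where $q_k=1$ on the background.

Since $\xi_i\xi_j$ divides $\log\chi_{ij}$, a coefficient of $\xi_i^d$ is a polynomial of degree at most $d$ in $q_i$. It has no constant term if $d\ge1$. In Case A, interpolation at $q_a=\pm1$ gives
$$\Xi=\gamma^M\sum_{\mathbf q\in\{\pm1\}^N}\Xi(\mathbf q)\prod_a\frac{\beta+q_a\gamma}2 .\tag{6}$$

In Case B, take $q=2$ on the background and $q=\mu/2$ on probes. Then $g_{ij}=q_iq_j$, except for an excess $\tau=4-\mu^2/4\ne0$ between probes. Hence
$$\Xi=2^M\sum_I(\mu/2)^{|I|}\,\Xi_I\,\operatorname{haf}\Big(\frac{\tau}{(y_a-y_b)^2}\Big)_{a,b\notin I}.\tag{7}$$
Here $\Xi_I$ is $\Xi(1,\dots,1)$ with only the probes in $I$ kept, and the hafnian is the sum over perfect matchings.

Put $(u_i,v_i)=(z_i+\xi_i,z_i)$ if $q_i=1$, and swap the two if $q_i=-1$. Cauchy's determinant gives
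$$\prod_{i<j}\chi_{ij}^{q_iq_j}=\det\Big(\frac{u_i-v_i}{u_i-v_j}\Big).$$
The background functionals act row by row. They produce the block $C$ with $C_{kk}=c_k$ and $C_{kl}=1/(x_k-x_l)$. Taking its Schur complement leaves $\det C\cdot\det\big((u_a-v_a)S(u_a,v_b)\big)$, where
$$S(u,v)=\frac1{u-v}+\sum_l\frac{r_l}{u-x_l},\qquad(Cr)_k=-\frac1{x_k-v}.$$

For $f=P\cdot\big(h+\sum_lr_l/(u-x_l)\big)$, with $h$ regular at $x_k$, direct differentiation gives
$$(f'-f)(x_k)=P'(x_k)\big((Cr)_k+h(x_k)\big).$$
With $h=0$, this shows that $C$ is similar to $\partial-1$ on polynomials of degree below $M$. So $\det C=(-1)^M$.

With $h=1/(u-v)$, it shows that $S=1/(u-v)+g(u,v)/P(u)$, where $g$ is the polynomial in $u$ satisfying
$$g-\partial_ug=\frac{P'(u)-P(u)P'(v)/P(v)}{u-v}.\tag{8}$$
Indeed, both sides of (8) have degree below $M$, and they agree at every $x_k$.

**Imprinting a matrix.** For $\deg R<4N^2$ and $1\le j\le4$, put
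$$I_{abj}=\int_{y_a}^\infty e^{y_a-t}\,\frac{Q^4R}{(t-y_b)^j}\,dt .$$
These are linear forms in $R$ with rational coefficients, since $\int_y^\infty e^{y-t}h(t)\,dt=\sum_kh^{(k)}(y)$ for a polynomial $h$.

Suppose they all vanish. On each of the $N$ intervals $(y_a,y_{a+1})$, with $y_{N+1}=\infty$, the polynomial $R$ is then orthogonal to all polynomials of degree below $4N$ under the weight $e^{-t}$. So it has $4N$ roots in each interval, and $R=0$.

Hence for any matrix $A$, linear algebra finds $R$ with $I_{ab1}=A_{ab}$ and all other $I_{abj}=0$.

At $v=y_b+\eta'$, the right side of (8) is $P'(u)/(u-y_b)+\eta'P'(u)/(u-y_b)^2$ modulo $\eta'^2$. This vanishes at $u=y_a$, so $\partial_ug=g$ there to that order. Integration by parts gives
$$g(y_a,y_b)=\theta(I_{ab1}+I_{ab2}),\qquad\partial_vg(y_a,y_b)=\theta(I_{ab2}+2I_{ab3}).$$
Therefore, at $u=y_a+\eta$ and $v=y_b+\eta'$,
$$S(u,v)-\frac1{u-v}\equiv\theta A_{ab}(1+\eta)\pmod{\eta^2,\ \eta'^2}.\tag{9}$$
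In particular, $\Xi$ agrees with a polynomial in $\theta$ of degree at most $N$, which we interpolate.

**Case A.** By (9), $(-1)^M\Xi(\mathbf q)$ is a determinant. Rows with $q_a=1$ carry $\partial_u$, columns with $q_b=-1$ carry $-\partial_v$, and the pole is omitted on the diagonal.

Its entries are $\theta A_{ab}$ in the columns with $q_b=1$, plus a part free of $\theta$. That part is $O(\epsilon^{-2})$, except when $b=\bar a$, $q_a=1$ and $q_b=-1$. There it equals $2/(y_a-y_{\bar a})^3$.

So in $[\theta^{N/2}]\Xi$, the terms of order $\epsilon^{-3N/2}$ are those where $J=\{a:q_a=1\}$ contains one site of each pair. Let $\hat B=B\oplus B^{-1}$, with blocks on the odd and even sites, and put $A_{\bar ab}=\operatorname{sgn}(y_a-y_{\bar a})\hat B_{ab}$. By (6),
$$\epsilon^{3N/2}[\theta^{N/2}]\Xi=(-\gamma)^M\Big(\frac{\beta-\beta^2}2\Big)^{N/2}\Big(\sum_J\det\hat B_J+O(\epsilon)\Big).$$
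By Jacobi's complementary minor identity, the sum is $\sum_I(\det B_I)^2/\det B$.

**Case B.** By (9), $\Xi_I=(-1)^M\det(C^0+\theta A)_I$, where $C^0_{ab}=1/(y_a-y_b)$ off the diagonal and $C^0_{aa}=0$. Take
$$A=\frac{2\sqrt\tau}{\mu\epsilon}(B\oplus B)-C^0,$$
and evaluate the interpolated polynomial at $\theta=1$. In (7), the terms of order $\epsilon^{-N}$ are those where $I$ is a union of pairs. Thus
$$\epsilon^N\Xi=(-2)^M\tau^{N/2}\Big(\sum_I(\det B_I)^2+O(\epsilon)\Big).$$

In both cases the error is a sum of $2^{O(N\log N)}$ explicit products, so its constant has polynomially many bits. Taking $\epsilon=2^{-\mathrm{poly}}$ and rounding completes the reduction. ∎

### A.9 PROOF OF THEOREM 1

Suppose $K$ is admissible. By Lemma 1, it suffices to solve $\mathsf Z_K$.

- If $\beta=0$, then $m=0$, so $K=c\,g(x)g(y)$ and the integral factorizes.
- If $\beta=2$, apply Lemma 4 for finite components. Otherwise apply Lemmas 3(b) and 2.
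- If $\beta=4$, then PSD implies that $m(u,v)=4$ is an equivalence relation, and its classes are finite. By Lemma 3(a), $K$ is equivalent to $(\pi(x)-\pi(y))^4$. This is the third form in (2), with $Q_x=(t-\pi(x))^2$.

Suppose $K$ is not admissible.

- If $\beta=0$, then $m(u,v)=\mu>0$ for some $u\ne v$. Lemma 5 gives the two-population problem for $(a-b)^\mu$, which is hard by Theorem 2.
- If $\beta\ge2$ and $m$ is not PSD, apply Lemma 6.
- Otherwise $m$ is PSD, so its entries are at most $\beta$. Then either $\beta\ge6$, or $\beta=4$ and some entry lies in $\{1,2,3\}$. Apply Lemma 7. ∎
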